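\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Maximal feasible chaos in the duopoly model of Kopel:\\ A sharp entropy bound based on counting preimages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The topological entropy of Kopel's duopoly map can be as large as $\log 4$, but many of the trajectories responsible for it may involve negative outputs. This paper studies the entropy $h$ carried by the trajectories whose outputs stay nonnegative. The first objective is an upper bound. In the symmetric model with adjustment coefficient $\rho\le 1/6$, we prove that $h\le\log(1+\sqrt3)$ for every intensity of the externality, and that this constant is optimal for each such $\rho$. The chaotic example of Li, Chen, Niu, and Huang comes within $5\cdot10^{-5}$ of the bound. The second objective concerns the asymmetric model with $\rho_1,\rho_2<1$. For $(\rho_1,\rho_2)$ outside an explicit countable union of lines, we determine the limit of $h$ as both intensities tend to infinity. It is a step function of $(\rho_1,\rho_2)$ with values in $[\log(1+\sqrt3),\log3)$, whereas best responses ($\rho_1=\rho_2=1$) give $\log4$.
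\end{abstract}

\section{Introduction}

Non-monotonic reaction functions are a basic source of irregular dynamics in oligopoly theory. Kopel \cite{Kopel} derived such functions from a cost externality between two firms. His model is the map
\begin{equation}\label{eq:map}
F(x,y)=\big((1-\rho_1)x+\rho_1\mu_1y(1-y),\ (1-\rho_2)y+\rho_2\mu_2x(1-x)\big),
\end{equation}
where $x,y$ are the outputs, $\rho_1,\rho_2\in(0,1]$ are the adjustment coefficients, and $\mu_1,\mu_2>0$ are the intensities of the externality. The model is called symmetric if $\rho_1=\rho_2=\rho$ and $\mu_1=\mu_2=\mu$.

Agiza \cite{Agiza} analyzed the stability and bifurcations of the symmetric model, and Bischi and Kopel \cite{BK} studied its basins by means of critical curves. If $\rho_1=\rho_2=1$, the second iterate decouples, and the entropy can be found by one-dimensional methods; see, e.g., Mendes et al.\ \cite{Mendes}. Less is known under adaptive expectations. Wu et al.\ \cite{Wu} verified by computer a horseshoe for the 104th iterate. C\'anovas and Mu\~noz-Guillermo \cite{CM} computed the entropy of a one-dimensional reduction for homogeneous firms. Li, Chen, Niu, and Huang \cite{LCNH} used symbolic computations to prove that the origin is a snapback repeller at $(\rho,\mu)=(5/32,59)$, which gives chaos in the sense of Li--Yorke.

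That example raises a quantitative question. Of the three snapback points isolated in the proof of \cite[Theorem 4]{LCNH}, two have a negative coordinate. The third lies on the diagonal, where $F$ is a logistic map and has entropy at most $\log2$. How much chaos remains if outputs must be nonnegative, and how much more could a better choice of parameters produce? We measure this by the topological entropy $h$ of the nonnegative trajectories. Gromov's theorem \cite{Gromov} gives $h\le\log4$. For slow adjustment, we know of no better upper bound valid for all $\mu$, and of no lower bound exceeding $\log 2$.

The first goal of this paper is to close this gap. In the symmetric model, we prove that
\[
\sup_{\mu>0}h(\rho,\mu)=\log(1+\sqrt3)=1.005052\ldots\qquad\text{for every }0<\rho\le1/6
\]
(Theorem \ref{thm:upper} and Corollary \ref{cor:sharp}). The upper bound needs no hyperbolicity. It follows from a weighted count of preimages and a local form of Gromov's volume argument. We also prove that $h(5/32,59)>1.00501$ (Theorem \ref{thm:example}). Thus, the example of \cite{LCNH} has far more feasible chaos than its diagonal, and no symmetric example with $\rho\le1/6$ improves on its entropy by as much as $5\cdot10^{-5}$.

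The second goal is to treat asymmetric firms with strong externalities. For $\rho_1,\rho_2<1$ outside a countable union of lines, Theorem \ref{thm:limit} gives the exact limit of $h$ as $\mu_1,\mu_2\to\infty$. The limit is always below $\log3$. As a consequence, when $\rho<1$ is close to $1$, a stronger externality can reduce the amount of feasible chaos (Corollary \ref{cor:mono}).

The paper is organized as follows. Section 2 defines $h$ and bounds it in terms of preimages. Section 3 proves the upper bound in the symmetric model. Section 4 computes the limit in the asymmetric model and treats the example of \cite{LCNH}. Section 5 concludes.

\section{Feasible Trajectories and Entropy}

Denote $a_i=1-\rho_i$, $\lambda_i=\rho_i\mu_i$, and $\varphi(s)=s(1-s)$, so that
\[
F(x,y)=\big(a_1x+\lambda_1\varphi(y),\ a_2y+\lambda_2\varphi(x)\big).
\]

\begin{definition}
The \emph{feasible set} $K$ consists of the points $w$ such that $F^n(w)\in[0,\infty)^2$ for all $n\ge0$. The \emph{feasible entropy} is $h=h_{\rm top}(F|_K)$.
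\end{definition}

The set $K$ is closed, contains the origin, and satisfies $F(K)\subset K$. Every $(x,y)\in K$ satisfies
\begin{equation}\label{eq:feas}
\lambda_2x(x-1)\le a_2y,\qquad \lambda_1y(y-1)\le a_1x.
\end{equation}
Applying \eqref{eq:feas} to the larger coordinate gives
\begin{equation}\label{eq:box}
K\subset\big[0,\,1+\max(a_1/\lambda_1,a_2/\lambda_2)\big]^2.
\end{equation}
Hence, $K$ is compact and $h$ is well defined. If $h>0$, then $F|_K$ has an uncountable scrambled set in the sense of Li--Yorke \cite{BGKM}.

The quadratic part of $F$ vanishes only at the origin of $\mathbb C^2$. Therefore, $F$ extends to a holomorphic endomorphism of $\mathbb P^2(\mathbb C)$ of degree $2$. We use the following standard facts; see, e.g., \cite{DS}.
\begin{enumerate}
\item Every $z\in\mathbb C^2$ has $4^n$ preimages under $F^n$, counted with multiplicity, and they depend continuously on $z$. Multiplicities multiply under composition.
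\item If $\omega$ is the Fubini--Study form with $\int\omega^2=1$, then $\int\omega\wedge(F^n)^*\omega=2^n$.
\item (Lelong) A closed complex surface in $\mathbb C^N$ that passes through the center of a ball of radius $\varepsilon$ has volume at least $\pi^2\varepsilon^4/2$ in this ball.
\end{enumerate}
From now on, preimages are always counted with multiplicity. The next lemma adapts Gromov's argument \cite{Gromov}. Localizations of that argument go back to Briend and Duval \cite{BD}, de Th\'elin \cite{dT}, and Dinh \cite{Dinh}.

\begin{lemma}\label{lem:gromov}
Let $L\subset K$ be compact with $F(L)\subset L$, and let $\gamma\ge2$. Suppose that a function $W:L\to[1,M]$ satisfies
\[
\sum_{w\in L,\ F(w)=z}W(w)\le\gamma W(z)\qquad\text{for all }z\in L.
\]
Then $h_{\rm top}(F|_L)\le\log\gamma$.
\end{lemma}

\begin{proof}
By iteration, every point has at most $M\gamma^n$ preimages in $L$ under $F^n$. Fix $\beta>\gamma$ and $m\ge1$ with $M\gamma^m\le\beta^m$. There is a bounded open neighborhood $V\subset\mathbb C^2$ of $L$ in which every point has at most $\beta^m$ preimages under $F^m$. Otherwise, there would be points $z_j$ with more than $\beta^m$ preimages within distance $1/j$ of $L$, and a limit point of $(z_j)$ would have more than $\beta^m$ preimages in $L$.

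Let $V_n=\bigcap_{k=0}^{n-1}F^{-k}(V)$. For $i<n$, splitting the time into blocks of length $m$ shows that $F^i$ is at most $4^m\beta^i$-to-one on $V_n$. Hence, for $i\le j<n$,
\[
\int_{V_n}(F^i)^*\omega\wedge(F^j)^*\omega
=\int_{V_n}(F^i)^*\big(\omega\wedge(F^{j-i})^*\omega\big)
\le4^m\beta^i2^{j-i}\le4^m\beta^n.
\]
Consider the surface $\Gamma_n=\{(w,F(w),\dots,F^{n-1}(w))\mid w\in\mathbb C^2\}\subset\mathbb C^{2n}$. On $V$, the Euclidean K\"ahler form is bounded by a multiple of $\omega$. Summing over $i$ and $j$, we see that $\Gamma_n\cap V^n$ has volume at most $c\,n^2\beta^n$, with $c$ independent of $n$.

Let $0<\varepsilon<\operatorname{dist}(L,\mathbb C^2\setminus V)$. An $(n,2\varepsilon)$-separated subset of $L$ gives disjoint balls of radius $\varepsilon$ in $V^n$ with centers on $\Gamma_n$. By Lelong's inequality, it has at most $2c\,n^2\beta^n/(\pi^2\varepsilon^4)$ elements. Thus, $h_{\rm top}(F|_L)\le\log\beta$ for every $\beta>\gamma$.
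\end{proof}

\section{Upper Bound in the Symmetric Model}

Throughout this section, the model is symmetric and $\rho\le1/6$. Denote $a=1-\rho\in[5/6,1)$ and $b=\rho\mu/a$. Then $F=aG$, where
\[
G(x,y)=\big(x+b\varphi(y),\ y+b\varphi(x)\big).
\]
Both $F$ and $K$ are symmetric under the exchange of $x$ and $y$. The first inequality in \eqref{eq:feas} becomes
\begin{equation}\label{eq:feas2}
x(x-1)\le y/b\qquad\text{on }K.
\end{equation}

\subsection{Preliminaries}

List the preimages of $(X,Y)$ under $G$ as $w_i=(x_i,y_i)$, $i=1,\dots,4$. Two entries of this list are called \emph{twins}; they may coincide as points. For twins $w_1,w_2$, put
\[
p=1-x_1-x_2,\qquad q=1-y_1-y_2.
\]
Real twins are called \emph{low} if $p,q>0$.

\begin{lemma}\label{lem:twins}
The following statements hold.
\begin{enumerate}
\item Twins satisfy $x_1-x_2=-bq(y_1-y_2)$ and $b^2pq=1$.
\item We have $\sum x_i=\sum y_i=2$.
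\item Any three real preimages include a pair of low twins.
\end{enumerate}
\end{lemma}

\begin{proof}
The equation $G(w_1)=G(w_2)$ gives $x_1-x_2=-bq(y_1-y_2)$ and $y_1-y_2=-bp(x_1-x_2)$. If $w_1\ne w_2$, these imply $b^2pq=1$. If $w_1=w_2$, the Jacobian determinant $1-b^2(1-2x_1)(1-2y_1)$ vanishes, which is the same relation.

Put $\xi=1/2-x$. Eliminating $y=Y-b\varphi(x)$ gives
\[
b\big(b\xi^2+Y-b/4-1/2\big)^2+\xi+X-b/4-1/2=0.
\]
The elementary symmetric functions of the four roots satisfy $e_1=0$ and $e_3=-b^{-3}$. The first equality gives $\sum x_i=2$, and $\sum y_i=2$ follows by symmetry. Moreover,
\[
(\xi_1+\xi_2)(\xi_1+\xi_3)(\xi_2+\xi_3)=-e_3>0.
\]
If $w_1,w_2,w_3$ are real, one of these factors is positive. The corresponding pair has $p>0$, and thus $q>0$.
\end{proof}

\subsection{The case of small $b$}

\begin{proposition}\label{prop:small}
If $\rho\le1/6$ and $b\le5/2$, then $h\le\log2$.
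\end{proposition}

\begin{proof}
Let $S(x,y)=x+y$. The mean of $S$ over a pair of low twins is
\begin{equation}\label{eq:mean}
1-(p+q)/2\le1-\sqrt{pq}=1-1/b.
\end{equation}
If $b<1$, then $K$ contains no low twins. By Lemma \ref{lem:twins}, every point has at most two preimages in $K$, and Lemma \ref{lem:gromov} applies with $W=1$ and $\gamma=2$.

Now let $1\le b\le5/2$. Since $s+b\varphi(s)\le(b+1)^2/(4b)$, we have $S\le49/20$ on $F(K)$. We claim that
\begin{equation}\label{eq:grow}
S(F(w))\ge\min\{\tfrac{10}9S(w),\tfrac23\}\qquad\text{for }w=(x,y)\in F(K).
\end{equation}
Assume $x\ge y$, and write $S=S(w)$ and $S'=S(F(w))=a\big(S+b\varphi(x)+b\varphi(y)\big)$.
\begin{itemize}
\item If $S\le1$, then $\varphi(x)+\varphi(y)\ge\varphi(S)\ge0$. Hence, $S'\ge\frac56S(2-S)$, which implies \eqref{eq:grow}.
\item If $S>1$ and $x\le1$, then $S'\ge aS>\frac56$.
\item If $x>1\ge y$, the first coordinate of $F(w)$ exceeds $\frac56$ and the second is nonnegative.
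\item If $y>1$, then $\varphi(x)+\varphi(y)\ge\varphi(S-1)$, so $S'/a\ge S-\frac52(S-1)(S-2)$. The right side decreases on $[2,49/20]$ and exceeds $\frac45$ at $49/20$.
\end{itemize}
This proves \eqref{eq:grow}.

It follows that $L=F(K)\cap\{S\ge2/3\}$ satisfies $F(L)\subset L$, and that every trajectory in $K$ eventually reaches $L$ or the origin. All invariant probability measures on $K$ are therefore carried by $L\cup\{(0,0)\}$. By the variational principle, it suffices to bound the entropy on $L$. Since $1-1/b\le3/5$, \eqref{eq:mean} shows that $L$ contains no low twins. We conclude as in the case $b<1$.
\end{proof}

\subsection{The case of large $b$}

Assume $b\ge5/2$, and denote
\[
\eta=\frac12\Big(1-\frac1b\Big),\qquad\kappa=\frac65\,\eta,\qquad U=\{(x,y)\in K\mid x>\eta,\ y>\eta\}.
\]
Note that $\kappa<3/5$, and that $aY\le\eta$ implies $Y\le\kappa$. The ratio $\eta/b$ decreases in $b$, so
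\begin{equation}\label{eq:eta}
\eta/b\le0.12\quad\text{for }b\ge5/2,\qquad\eta/b\le0.105\quad\text{for }b\ge10/3.
\end{equation}
The next two lemmas show that only points of $U$ can have more than two feasible preimages, and that at most one of those preimages is then in $U$.

\begin{lemma}\label{lem:high}
If twins $w_1,w_2$ both lie in $U$, then $w_3,w_4$ are not real, and $F(w_1)\in U$.
\end{lemma}

\begin{proof}
We have $p,q<1/b$ and $b^2pq=1$, so $p,q<0$. By symmetry, assume $p=-\tau/b$ and $q=-1/(b\tau)$ with $\tau\ge1$. The midpoint of the twins is
\[
(u,v)=\Big(\frac12+\frac\tau{2b},\ \frac12+\frac1{2b\tau}\Big).
\]
Let $\delta=|y_1-y_2|/2$. Then $|x_1-x_2|/2=\delta/\tau$, and
\[
\delta<v-\eta=\frac{1+1/\tau}{2b}\le\frac1b.
\]
Averaging the equations $G(w_1)=G(w_2)=(X,Y)$ gives
\begin{equation}\label{eq:mid}
X=u+b\varphi(v)-b\delta^2,\qquad Y=v+b\varphi(u)-b\delta^2/\tau^2.
\end{equation}
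The midpoint of $w_3,w_4$ is $(1-u,1-v)$. Computing $X$ in the same way from this pair yields
\[
(y_3-y_4)^2/4=\delta^2-\tau/b^2<0.
\]
As $y_3+y_4$ is real, neither $w_3$ nor $w_4$ is real.

By \eqref{eq:mid} and the bound on $\delta$,
\begin{align*}
X&>u+\frac b4-\frac{\tau^{-2}+(1+\tau^{-1})^2}{4b},\\
Y&>\frac12+b\varphi(u)+\frac1b\Big(\frac1{2\tau}-\frac1{\tau^2}\Big)\ge\eta+b\varphi(u).
\end{align*}
In particular, $X>u+1/8$, and $X>u+3/8$ if $\tau\ge2$. Hence, $aX>25/48>\eta$.

Suppose that $aY\le\eta$. Then $\varphi(u)<\eta/(5b)\le0.024$, so $u>0.97$ and $\tau=b(2u-1)>2$. It follows that $aX>\frac56\cdot1.345>1.12$. Thus, $aX(aX-1)>0.12\ge aY/b$, which contradicts \eqref{eq:feas2} at the point $F(w_1)=(aX,aY)\in K$.
\end{proof}

\begin{lemma}\label{lem:low}
If low twins $w_1,w_2$ both lie in $K$, then $F(w_1)\in U$.
\end{lemma}

\begin{proof}
Write $F(w_1)=(aX,aY)$. By symmetry, it suffices to derive a contradiction from $aY\le\eta$. Under this assumption, $Y\le\kappa$. Label the twins so that $x_1\ge x_2$, and thus $y_1\le y_2$. All four coordinates lie in $[0,1)$. Therefore,
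\begin{equation}\label{eq:four}
X\ge x_1,\qquad X\ge b\varphi(y_2),\qquad Y\ge y_2,\qquad Y\ge b\varphi(x_1).
\end{equation}
Put $\tau=bp\in(0,b]$, so that $q=1/(b\tau)$. We first prove that
\begin{equation}\label{eq:claim}
b>10/3,\qquad X\ge0.85,\qquad Y\ge\theta,\qquad\text{where }\theta=1/(b-1).
\end{equation}

\emph{Case 1: $\tau\ge1$.} Since $\varphi(x_1)+\varphi(x_2)\ge\varphi(x_1+x_2)=\varphi(p)$, we have
\[
2Y\ge1-q+b\varphi(p)=1-\frac1{b\tau}+\tau-\frac{\tau^2}b.
\]
The right side is concave in $\tau$. It equals $4\eta$ at $\tau=1$ and $2\eta(1+1/b)$ at $\tau=b$. Thus, $\eta(1+1/b)\le Y\le\kappa$, which forces $b\ge5$ and $Y\ge\eta\ge2/5>\theta$. Moreover,
\[
2/5\le\eta\le(1-q)/2\le y_2\le Y<3/5,
\]
so $X\ge b\varphi(y_2)\ge6/5$. This proves \eqref{eq:claim}.

\emph{Case 2: $\tau<1$.} Here $x_1\ge(1-p)/2>\eta$, while $b\varphi(x_1)\le\kappa<\eta(b+1)/2=b\varphi(\eta)$. Hence, $x_1>1/2$. From $\varphi(x_1)\le\kappa/b\le0.144$, we get $x_1>0.82$. Then also $1-x_2>x_1>0.82$.

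Let $Y^*=\kappa$ if $b\le10/3$, and $Y^*=\theta$ otherwise. In these two situations, $b^2(1-2Y^*)$ equals $b(6-b)/5$ and $b^2(b-3)/(b-1)$, respectively. It exceeds $3/2$ in both. Suppose that $Y\le Y^*$. Using $Y-y_2=b\varphi(x_2)$ and $y_2\le Y$, we obtain
\[
b\varphi(Y)-b\varphi(y_2)=b^2x_2(1-x_2)(1-Y-y_2)\ge x_2.
\]
Consequently,
\[
x_1\le X=x_2+b\varphi(y_2)\le b\varphi(Y)\le b\varphi(Y^*).
\]
If $b\le10/3$, this gives $x_1\le\frac{10}3\varphi(0.42)=0.812$, a contradiction. If $b>10/3$, then $\theta<3/7$ and $b\theta=1+\theta$, and we get $x_1\le1-\theta^2$. In that case,
\[
Y\ge b\varphi(x_1)\ge\theta(1+\theta)(1-\theta^2)>\theta,
\]
again a contradiction.

Therefore, $Y>Y^*$. Since $Y\le\kappa$, this means that $b>10/3$ and $Y>\theta$. Now \eqref{eq:eta} gives $\varphi(x_1)\le0.126$, so $X\ge x_1>0.85$. This proves \eqref{eq:claim} in Case 2.

Finally, put $(x,y)=(aX,aY)$ and $(x',y')=F(x,y)\in K$. By \eqref{eq:claim}, we have $x>0.708$ and $5\theta/6\le y\le\eta<1/2$, with $0<\theta<3/7$. Hence, $\varphi(x)<0.21$ and
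\[
b\varphi(y)\ge\tfrac56(1+\theta)\big(1-\tfrac56\theta\big)>0.765.
\]
The last inequality is checked at $\theta=0$ and $\theta=3/7$, and extends by concavity. Thus, $x'>1.47a\ge1.225$, and
\[
x'(x'-1)>0.33a>a(0.105+0.21)\ge a\big(y/b+\varphi(x)\big)=y'/b.
\]
This contradicts \eqref{eq:feas2}.
\end{proof}

\begin{theorem}\label{thm:upper}
In the symmetric model with $0<\rho\le1/6$, we have $h\le\log(1+\sqrt3)$ for every $\mu>0$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:small}, we may assume $b\ge5/2$. Let $\gamma=1+\sqrt3$, and define $W=\sqrt3$ on $U$ and $W=1$ on $K\setminus U$. Take $z\in K$.

Suppose that $z$ has at least three preimages in $K$. Then $z\in U$ by Lemmas \ref{lem:twins} and \ref{lem:low}, and at most one of the preimages lies in $U$ by Lemma \ref{lem:high}. Their total weight is at most $\sqrt3+3=\gamma W(z)$.

Suppose that $z$ has exactly two preimages in $K$, both in $U$. Then $z\in U$ by Lemma \ref{lem:high}, and the total weight is $2\sqrt3<\gamma W(z)$.

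In all remaining cases, the total weight is at most $1+\sqrt3\le\gamma W(z)$. Lemma \ref{lem:gromov} completes the proof.
\end{proof}

\section{Strong Externalities and Sharpness}

\subsection{Preliminaries}

We return to the general map \eqref{eq:map}. Its trajectories will be coded by the symbols
\[
A=(0,0),\qquad B=(1,0),\qquad C=(0,1),\qquad D=(1,1).
\]
The construction is the standard contraction argument of the anti-integrable limit, due to Aubry and Abramovici \cite{AA}. Let $I=[-1/6,7/6]$, and let $\Lambda$ be the set of points whose forward trajectories stay in $I^2$.

\begin{lemma}\label{lem:code}
Let $\lambda_1,\lambda_2\ge8$. Then $K\subset\Lambda$, and $F|_\Lambda$ is conjugate to the one-sided full shift on $\{A,B,C,D\}$. A point $(x,y)\in\Lambda$ with first symbol $(i,j)$ satisfies
\[
|x-i|\le2/\lambda_2,\qquad|y-j|\le2/\lambda_1.
\]
The point with a given itinerary depends continuously on the parameters, uniformly in the itinerary.
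\end{lemma}

\begin{proof}
The inclusion follows from \eqref{eq:box}. For $|s|\le1/6$, the inverse branches of $\varphi$ are $\psi_0(s)=(1-\sqrt{1-4s})/2$ and $\psi_1(s)=1-\psi_0(s)$. They take values in $I$, are $\sqrt3$-Lipschitz, and satisfy $|\psi_i(s)-i|\le\frac43|s|$.

Given an itinerary $(i_n,j_n)_{n\ge0}$, consider the equations
\begin{equation}\label{eq:fix}
x_n=\psi_{i_n}\Big(\frac{y_{n+1}-a_2y_n}{\lambda_2}\Big),\qquad y_n=\psi_{j_n}\Big(\frac{x_{n+1}-a_1x_n}{\lambda_1}\Big)
\end{equation}
for sequences in $I^2$. The numerators have modulus at most $4/3$. Hence, the right sides define a contraction in the supremum norm, with ratio at most $\sqrt3/4$. Its fixed point is a trajectory of $F$ and obeys the stated bounds, which also show that it determines the itinerary. Conversely, every trajectory in $I^2$ solves \eqref{eq:fix} for some itinerary.

Starting from a constant sequence, the iterates of the contraction converge uniformly in the itinerary and the parameters. Each entry of an iterate depends on finitely many symbols and is continuous in the parameters. This gives the remaining assertions.
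\end{proof}

Thus, the entropy on $\Lambda$ is $\log4$, and $K$ corresponds to a subshift.

\subsection{Which itineraries are feasible?}

Let $0<\rho_1,\rho_2<1$. Denote by $\sigma_k^{(1)}$ and $\sigma_k^{(2)}$ the sums of the first $k$ terms of
\[
a_1+a_2+a_1+a_2+\cdots\qquad\text{and}\qquad a_2+a_1+a_2+a_1+\cdots,
\]
respectively. Let $n_i\ge1$ be the largest $k$ with $\sigma_k^{(i)}\le1$. The polynomial
\[
R(s)=1-3s+s^{n_1+2}+s^{n_2+2}
\]
is convex on $[0,1]$, with $R(1/3)>0$, $R(1/2)<0$, and $R(1)=0$. Hence, it has a unique zero $\zeta$ in $(0,1)$, and $\zeta>1/3$.

\begin{theorem}\label{thm:limit}
Fix $0<\rho_1,\rho_2<1$, and let $\min(\mu_1,\mu_2)\to\infty$. Then
\[
\limsup h\le-\log\zeta<\log3.
\]
If none of the sums $\sigma_k^{(i)}$ equals $1$, then $h\to-\log\zeta$. In particular, $h\to\log(1+\sqrt3)$ if $\rho_1+\rho_2<1$.
\end{theorem}

\begin{proof}
All limits below are uniform over the itineraries that begin with the indicated finite word. Statements about signs hold once $\min(\mu_1,\mu_2)$ is large enough, depending on that word. Let $(x,y)\in\Lambda$ and $(X,Y)=F(x,y)$.

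Suppose that the first symbol is $B$. Then $x\to1$, $y\to0$, and $\lambda_1y(1-y)=X-a_1x$. Hence,
\begin{equation}\label{eq:B}
\frac{\lambda_1y}{x}\to
\begin{cases}
1-a_1&\text{for the words }BB,\ BD,\\
-a_1&\text{for the words }BA,\ BC.
\end{cases}
\end{equation}
In particular, the words $BA$ and $BC$ give a negative output. So do $CA$ and $CB$, by exchanging the firms.

Suppose that the first symbol is $A$. Put $P=\lambda_1(1-y)\sim\lambda_1$, $Q=\lambda_2(1-x)\sim\lambda_2$, and $\Delta=PQ-a_1a_2>0$. Solving $X=a_1x+Py$ and $Y=Qx+a_2y$ gives
\begin{equation}\label{eq:A}
x=\frac{PY-a_2X}{\Delta},\qquad y=\frac{QX-a_1Y}{\Delta}.
\end{equation}
For any real constant $c$, we obtain the implications
\begin{align*}
X>0,\ \ \lambda_1Y/X\to c\quad&\Longrightarrow\quad y>0,\ \ \lambda_2x/y\to c-a_2,\\
Y>0,\ \ \lambda_2X/Y\to c\quad&\Longrightarrow\quad x>0,\ \ \lambda_1y/x\to c-a_1.
\end{align*}
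Start from \eqref{eq:B} and apply these alternately. A point whose itinerary begins with $A^jBB$ or $A^jBD$ then has one positive coordinate, and the other has the sign of $1-\sigma^{(1)}_{j+1}$ whenever this number is nonzero. The same holds for $A^jCC$ and $A^jCD$, with $\sigma^{(2)}_{j+1}$.

Furthermore, \eqref{eq:A} shows that the property
\[
X,Y>0,\qquad\lambda_1Y/X\to\infty,\qquad\lambda_2X/Y\to\infty
\]
passes from $(X,Y)$ to $(x,y)$, because then $x\sim\lambda_1Y/\Delta$ and $y\sim\lambda_2X/\Delta$. Points with first symbol $D$ have this property. Hence, for each fixed $j$, the word $A^jD$ gives positive outputs.

Let $\Sigma$ be the subshift with forbidden words
\[
BA,\quad BC,\quad CA,\quad CB,\quad A^{n_1}B,\quad A^{n_2}C.
\]
For $k\ge\max(n_1,n_2)$, let $\Sigma_k\subset\Sigma$ be obtained by also forbidding $A^{k+1}$. Since $\sigma^{(i)}_{n_i+1}>1$, the signs found above show that $K\subset\Sigma$ for large intensities, where points are identified with itineraries. Every element of $\Sigma_k$ begins with one of the finitely many words
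\[
A^jD\ \ (0\le j\le k),\qquad A^jBB,\ A^jBD\ \ (0\le j<n_1),\qquad A^jCC,\ A^jCD\ \ (0\le j<n_2).
\]
If none of the sums equals $1$, all these words give positive outputs. In that case, for each fixed $k$, we have $\Sigma_k\subset K$ for large intensities.

It remains to count words. No forbidden word contains $D$. A word of $\Sigma$ preceded by $D$ is therefore a unique concatenation of blocks
\[
DA^j\ \ (j\ge0),\qquad DA^jB^l\ \ (0\le j<n_1,\ l\ge1),\qquad DA^jC^l\ \ (0\le j<n_2,\ l\ge1),
\]
and all concatenations occur. The generating function of the blocks by length is
\[
f(s)=\frac s{1-s}+\frac{s^2(2-s^{n_1}-s^{n_2})}{(1-s)^2}=1-\frac{R(s)}{(1-s)^2}.
\]
Concatenations are counted by $1/(1-f)$, whose radius of convergence is $\zeta$. Thus, $\Sigma$ has entropy $-\log\zeta$. In the same way, $\Sigma_k$ has entropy $-\log\zeta_k$, where $\zeta_k\in(0,1)$ solves
\begin{equation}\label{eq:fk}
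f(s)-\frac{s^{k+2}}{1-s}=1.
\end{equation}
The left side is increasing in $s$ and tends to $f(s)$ as $k\to\infty$. Hence, $\zeta_k\to\zeta$, which proves the first two assertions.

If $\rho_1+\rho_2<1$, then $a_1+a_2>1$, so $n_1=n_2=1$ and no sum equals $1$. Here $R(s)=(s-1)(2s^2+2s-1)$, and $1/\zeta=1+\sqrt3$.
\end{proof}

Combining Theorems \ref{thm:upper} and \ref{thm:limit} shows that the upper bound is sharp.

\begin{corollary}\label{cor:sharp}
In the symmetric model with $0<\rho\le1/6$,
\[
\sup_{\mu>0}h(\rho,\mu)=\lim_{\mu\to\infty}h(\rho,\mu)=\log(1+\sqrt3).
\]
\end{corollary}

\begin{remark}
If $\rho_1=\rho_2=\rho$ and $1-\frac1n<\rho<1-\frac1{n+1}$, then $n_1=n_2=n$. For $n=1,2,3,4$, the limits of $e^h$ are approximately $2.732$, $2.920$, $2.974$, and $2.992$. They increase to $3$ as $n\to\infty$. In particular, Theorem \ref{thm:upper} fails without some restriction on $\rho$.
\end{remark}

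\begin{corollary}\label{cor:mono}
In the symmetric model, $\lim_{\rho\to1}h(\rho,\mu)=h(1,\mu)=\log4$ for each $\mu\ge9$. Consequently, for every $\rho<1$ sufficiently close to $1$, we have $h(\rho,\mu)<\log3<h(\rho,9)$ for all large $\mu$.
\end{corollary}

\begin{proof}
At $\rho=1$, \eqref{eq:fix} and $\psi_i(s)\ge s$ give $\min(x_n,y_n)\ge\min(x_{n+1},y_{n+1})/\mu$. Consider the itineraries in which any $k$ consecutive symbols include $D$. All their outputs are at least $\mu^{-k}$. By the uniform continuity in Lemma \ref{lem:code}, they remain feasible for $\rho$ near $1$. They form a subshift of entropy at least $(1-1/k)\log4$. Since $k$ is arbitrary and $h\le\log4$, the first assertion follows. The second then follows from Theorem \ref{thm:limit}.
\end{proof}

\subsection{The example of Li, Chen, Niu, and Huang}

\begin{theorem}\label{thm:example}
In the symmetric model with $\rho=5/32$ and $\mu=59$, we have $1.00501<h<1.00506$.
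\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}. Here $a=27/32$, $\lambda=\rho\mu=295/32>8$, $b=295/27$, and $n_1=n_2=1$. We show that $\Sigma_8\subset K$.

The itineraries ending in $DDD\cdots$ are dense in $\Sigma_8$, and $DDD\cdots$ codes the equilibrium $(58/59,58/59)\in K$. Since $K$ is closed, backward induction reduces the claim to the following statement: if $w=(x,y)\in\Sigma_8$ and $F(w)=(X,Y)\in K$, then $x,y\ge0$. This is clear if the first symbol of $w$ is $D$.

By \eqref{eq:box}, any coordinate $s$ of a point of $K$ satisfies
\[
\lambda\varphi(s)\le1+1/b<1.1<\lambda\varphi(a).
\]
Hence, a coordinate that exceeds $1/2$ also exceeds $a$.

Suppose that the first symbol is $B$. The second is $B$ or $D$, so $X>a$. If $y<0$, then $\lambda\varphi(x)=Y-ay>0$, so $x<1$ and $X=ax+\lambda\varphi(y)<a$. This is a contradiction. The symbol $C$ is handled symmetrically.

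Suppose that the itinerary begins with $A^kD$, where $1\le k\le8$. Put $w_j=F^{k-j}(w)$ for $0\le j\le k$. Let $S_j$ be the sum and $d_j$ the absolute difference of the coordinates of $w_j$. Since $w_0\in[a,1+1/b]^2$, we have $S_0<2.19$ and $d_0/S_0<0.129$.

Apply \eqref{eq:A} to $w_j$, $j\ge1$, whose image $w_{j-1}$ is in $K$. We have $P,Q\ge3\lambda/4>6.9$, as well as $0<(Q-a)/\Delta\le1/P$ and $0<(P-a)/\Delta\le1/Q$. Adding the two formulas gives $0<S_j\le S_{j-1}/6.9$. Hence, $S_1<0.318$, $S_2<0.047$, and $S_j<0.007$ for $j\ge3$. The definition of $F$ gives
\[
S_{j-1}\le a(b+1)S_j,\qquad d_{j-1}=a(b-1-bS_j)\,d_j,
\]
and therefore
\[
\frac{d_j}{S_j}\le\frac{b+1}{b-1-bS_j}\cdot\frac{d_{j-1}}{S_{j-1}}.
\]
The first factor is below $1.85$ for $j=1$, below $1.27$ for $j=2$, and below $1.215$ for $j\ge3$. It follows that
\[
d_k/S_k<0.129\cdot1.85\cdot1.27\cdot1.215^6<1.
\]
Thus, $x,y>0$, and $\Sigma_8\subset K$ is proved.

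For $k=8$, equation \eqref{eq:fk} reduces to $2s^2+2s-1=s^{10}$. At $s=0.36604$, the left side exceeds $5\cdot10^{-5}$ and the right side is below $4.4\cdot10^{-5}$. Hence, $\zeta_8<0.36604$ and $h>-\log0.36604>1.00501$.
\end{proof}

\section{Concluding Remarks}

This paper measured the chaos of Kopel's model that is compatible with nonnegative outputs. In the symmetric model with $\rho\le1/6$, the supremum of the feasible entropy over all intensities is exactly $\log(1+\sqrt3)$ (see Corollary \ref{cor:sharp}), and the example of \cite{LCNH} is within $5\cdot10^{-5}$ of it (see Theorem \ref{thm:example}). In the asymmetric model with $\rho_1,\rho_2<1$, we obtained the exact limit for strong externalities, except on the lines $\sigma_k^{(i)}=1$, where we obtained an upper bound (see Theorem \ref{thm:limit}). These results concern topological entropy. They do not assert that chaos is seen from a set of initial states of positive area.

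We do not claim that $1/6$ is the largest adjustment coefficient for which Theorem \ref{thm:upper} holds. It also remains open whether the same bound holds for all $\mu_1,\mu_2$ in the asymmetric model when $\rho_1$ and $\rho_2$ are small.

\end{document}
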